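# Copula based dependent censoring in cure models with unspecified incidence, latency and copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival data often combine a cure fraction, administrative censoring, and a censoring time $C$ that depends on the survival time $T$. Delhelle, El Ghouch and Van Keilegom (2026) identify a copula based mixture cure model for such data when the incidence, the latency, the censoring distribution and the copula are all parametric. We remove these parametric restrictions in two stages. First, the incidence and the latency can be left completely unspecified. For fifteen standard copula families and Weibull, Gamma or log-normal censoring, this needs no covariate and no side condition. Second, with one continuous covariate, the copula can be any real analytic copula with positive density that does not depend on that covariate, and $\log C$ can follow a location–scale model with unknown location, scale and error distribution. All four components are then identified nonparametrically, under a boundary condition and a moment condition. Counterexamples show that the cure fraction, the covariate effect and the analyticity cannot be dropped.

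**Keywords:** Cure models; Dependent censoring; Copulas; Covariates; Nonparametric identifiability.

## 1 Introduction

The time $T$ until an event such as relapse or death is rarely observed for every subject in a study. Follow-up may stop because the study closes, which is *administrative censoring*. It may also stop at a time $C$ related to the subject's health, which is *dependent censoring*. Without restrictions, the data then do not determine the distribution of $T$ (Tsiatis, 1975). One remedy is to take the copula of $(T,C)$ as known (Zheng and Klein, 1995; Rivest and Wells, 2001). Another is to model both margins, so that a copula parameter can be identified (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024).

Many studies also contain a *cure fraction*, made of subjects for whom $T=\infty$. The law of $T$ is then described by the *incidence*, which is the probability of being susceptible, and the *latency*, which is the law of $T$ among susceptibles. Delhelle and Van Keilegom (2025) identified a parametric cure model with dependent censoring and a truncated latency. Delhelle, El Ghouch and Van Keilegom (2026), hereafter DEV, added covariates and administrative censoring. Their Theorem 3.1 requires three boundary conditions (A1–A3), together with either a truncated latency (A4–A5) or a latency family whose behaviour at time zero reveals the incidence (A6–A7). For non-truncated Weibull and Gamma latencies they need a continuous covariate. The Gumbel and Gaussian copulas need side conditions, and the unrotated Clayton copula is not covered.

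Several authors have relaxed one of the parametric ingredients. Schwarz et al. (2013) identify one margin when the other is known and the observed time is independent of the censoring indicator. Lo and Wilke (2022), in a model without cure, leave one margin unspecified when the other is parametric. They require a parametric Archimedean survival copula whose generator has non-zero slope at one. Of the seven families in DEV, only Frank and Clayton(180) are of this type. The method of Ding and Van Keilegom (2025), as implemented in the R package `depCensoring`, also allows one nonparametric margin, as well as a cure fraction, for parametric Archimedean copulas.

Covariates offer another route. Heckman and Honoré (1989) and Abbring and van den Berg (2003) identify an unknown dependence structure from a regression model for both margins. Hiabu et al. (2025) identify a parametric Archimedean copula from two exclusion restrictions, and Tedesco (2026) identifies a nonparametric Archimedean copula from one. Shih et al. (2026) allow an unspecified copula, but identify only ratios of covariate effects.

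In this paper, no model is imposed on the conditional law of $T$. We first replace A3–A7 by a single condition on the copula family, and verify it for every family used by DEV and for eight others. With Weibull, Gamma or log-normal censoring, no boundary condition remains to be assumed. We then dispense with the copula family and with the parametric form of the censoring distribution. To our knowledge, the results cited above give no way to identify a copula that is neither parametric nor Archimedean when the law of $T$ given the covariates is unrestricted.

Section 2 sets up the model and Section 3 states the identification results. Section 4 examines the sharpness of the assumptions, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The model

We observe a covariate vector $X$, the time $Y=\min(T,C,A)$, and the indicators $\Delta_T=\mathrm I(Y=T)$ and $\Delta_C=\mathrm I(Y=C)$. The administrative censoring time $A$ is independent of $(T,C)$ given $X$, and $\mathrm P(A>y|X=x)>0$ for all $y$. With incidence $\pi(x)$ and latency distribution $F_U(\cdot|x)$, the model is

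$$F_T(t|x)=\pi(x)F_U(t|x),\tag{1}$$

$$\mathrm P(T\le t,\,C\le c\,|X=x)=\mathcal C\{F_T(t|x),F_C(c|x)\,|x\}.\tag{2}$$

The following standing conditions hold for every $x$:

- $0<\pi(x)<1$, and $F_U(\cdot|x)$ is a continuous distribution function on $(0,\infty)$, with bounded or unbounded support;
- $F_C(\cdot|x)$ has a continuous positive density $f_C(\cdot|x)$ on $(0,\infty)$;
- the copula is twice continuously differentiable on $(0,1)^2$, with positive density.

We call $(\pi,F_U,F_C,\mathcal C)$ a *specification*, and any set of specifications a *model*. Two specifications are *equivalent* if they give the same conditional law of $(Y,\Delta_T,\Delta_C)$ for all $x$ in the support of $X$, possibly with different laws of $A$. As in DEV, a model is *identified* if equivalent specifications coincide. A tilde marks the second specification, and $x$ is omitted when it is fixed.

Write $S_T=1-F_T$, $S_C=1-F_C$, $h^1(v|u)=\partial_u\mathcal C(u,v)$ and $h^2(u|v)=\partial_v\mathcal C(u,v)$. The survival copula is

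$$K(a,b)=a+b-1+\mathcal C(1-a,1-b).$$

Both partial derivatives of $K$ are positive on $(0,1)^2$. Hence $(a,b)\mapsto(K(a,b),b)$ is a diffeomorphism of $(0,1)^2$ onto the triangle $D=\{(s,b):0<s<b<1\}$, and we can define $Q$ on $D$ by

$$Q\{K(a,b),b\}=\partial_bK(a,b).\tag{3}$$

The function $Q$ is positive and continuously differentiable, and it is analytic if the copula is. Throughout, analytic means real analytic.

## 3 Identifiability

### 3.1 Identifiability of the model

Let $S(y)=\mathrm P(T>y,C>y)$ and $G_T(dy)=\mathrm P(T\in dy,T<C)$, and let $g$ be the density of $\mathrm P(C\in dy,C<T)$, all given $X=x$. These quantities are determined by the law of the data (Lemma A.1). Conditioning on $T$ or on $C$ gives

$$S=K(S_T,S_C),\qquad G_T(dy)=\{1-h^1(F_C|F_T)\}F_T(dy),\qquad g=f_C\{1-h^2(F_T|F_C)\}.\tag{4}$$

Wherever $S_T(y)<1$, the last equation reads

$$g(y)=f_C(y)\,Q\{S(y),S_C(y)\}.\tag{5}$$

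Neither the incidence nor the latency appears in (5), which is why they need no model.

We use two boundary properties of a specification, where $e\in\{0,\infty\}$:

- (L$_e$) $\ \lim_{y\to e}h^2\{F_T(y|x)|F_C(y|x),x\}=0$ for all $x$;
- (P) $\ \liminf_{b\to0}K(a,b|x)/b>0$ for all $a\in(0,1)$ and all $x$.

Property (L$_0$) holds whenever the copula density is bounded near the origin. Property (P) holds for every positively quadrant dependent copula, since then $K(a,b)\ge ab$. In B3 and B5 below we write $X=(Z,W)$, where $Z$ is real and $W$ may be absent. Each assumption is imposed on all specifications of the model.

**Assumptions.**

**B1.** For some fixed $e\in\{0,\infty\}$, (L$_e$) holds, and $\lim_{y\to e}f_C(y|x)/\tilde f_C(y|x)=1$ for all $x$ implies $F_C=\tilde F_C$.

**B2.** (P) holds, and $\log S_C(y|x)-\log\tilde S_C(y|x)=O(1)$ as $y\to\infty$ for all $x$ implies $F_C=\tilde F_C$.

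**B3.** One of the following holds throughout the model.

- (i) $F_C(\cdot|z,w)$ does not depend on $z$.
- (ii) $\log C=\mu(X)+\sigma(X)\varepsilon$, with $\sigma>0$ and $\varepsilon$ independent of $Z$ given $W$. Moreover (L$_0$) holds, and for each $x$ there is $\delta>0$ with $\mathrm E(C^{-\delta}|X=x)<\infty$.
- (iii) $\log C$ has the representation in (ii), (P) holds, and all moments of $C$ given $X=x$ are finite.

**B4.** The copulas belong to a family $\{\mathcal C_\theta\}$, with $\theta$ an arbitrary function of $x$, such that $Q_\theta(s,b)\ne Q_{\tilde\theta}(s,b)$ for all $(s,b)\in D$ whenever $\theta\neq\tilde\theta$.

**B5.** For each $w$:

- the support of $Z$ given $W=w$ is an interval, and $F_T(y|z,w)$ and $F_C(y|z,w)$ are continuous in $z$;
- the copula is analytic on $(0,1)^2$ and does not depend on $z$;
- the curve $v\mapsto F_T\{F_C^{-1}(v|z,w)|z,w\}$ is not the same for all $z$.

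Assumptions B1–B3 are alternative conditions on the censoring. B1 is implied by A1 and A2 of DEV, whereas B2 exploits the cure fraction. B3 is nonparametric, since $\mu$, $\sigma$ and the law of $\varepsilon$ are unknown. Its location–scale form contains the Weibull, log-normal and log-logistic models, with both parameters depending on the covariates.

Assumptions B4 and B5 are alternative conditions on the copula. B5 asks for no parametric form, no Archimedean structure and no symmetry, and it lets the copula depend arbitrarily on $W$. Its last requirement holds as soon as $\pi(z,w)$ varies with $z$, as is seen by letting $v\to1$. It also holds if the observable quantity $\mathrm P(T<C|Z=z,W=w)$ varies with $z$, because this probability depends only on the curve and the copula.

**Theorem 3.1 (Identification).** *Let the incidence and the latency in (1)–(2) be unspecified. The incidence, the latency, the censoring distribution and the copula are all identified in each of the following cases:*

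*a. B4 holds, together with B1 or B2;*

*b. B5 holds, together with B1, B2 or B3.*

Part (a) replaces A3–A7 of DEV by B4. This assumption is not a formal consequence of A3–A7, but it holds for all the families they consider. For an Archimedean survival copula with generator $\varphi$ one has $Q(s,b)=\varphi'(b)/\varphi'(s)$, and B4 becomes the monotone ratio condition of Lo and Wilke (2022). The order of the argument (censoring, then copula, then survival time) is also that of D'Haen et al. (2025).

Under B3 and B5, part (b) leaves no parametric component. Analytic continuation of a copula was used by Arellano and Bonhomme (2017) in sample selection models, where one argument of the copula is an observed propensity score. Here neither argument is observed, and the margins are not assumed analytic. The main step is to show that the unknown transformation relating two candidate censoring distributions is the identity.

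The next theorem concerns the standard families. These are the Frank family, the Gaussian family, the Student $t$ family with given degrees of freedom, and the Clayton ($\theta\ge0$), Gumbel ($\theta\ge1$) and Joe ($\theta\ge1$) families rotated by $0$, $90$, $180$ or $270$ degrees. This makes fifteen families, all analytic with positive density on $(0,1)^2$. The Frank parameter ranges over $\mathbb R$, and the Gaussian and Student correlations over the whole of $(-1,1)$.

**Theorem 3.2 (Standard families).** *Fix one of the fifteen standard families.*

*a. Assumption B4 holds.*

*b. Let $F_C(\cdot|x)$ belong to a fixed one of the Weibull, Gamma and log-normal families. Let its parameters and the copula parameter be arbitrary functions of $x$. Then the model with unspecified incidence and latency is identified, with no further condition.*

### 3.2 The parametric model

In DEV, each parameter is a link function of a linear form in $x$, and the vector $\beta$ collects the coefficients.

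**Corollary 3.1.** *Consider the model of DEV with copula and censoring families as in Theorem 3.2(b). Suppose that the links are one-to-one, that the components of $X$ are linearly independent, and that distinct latency parameters give distinct distributions. Then $\beta$ is identified.*

*If the latency distribution functions are analytic on $(0,\infty)$, this remains true with arbitrarily short follow-up. It suffices that, for each $x$, $\mathrm P(A>y_1|X=x)>0$ for some $y_1>0$.*

**Remark 3.1.** The corollary covers non-truncated Weibull and Gamma latencies with binary covariates or with none. In the proof of their Remark 3.1, DEV state that such a model is not identifiable with a binary covariate. Their sufficient condition A6 does fail in that case, but the model is identified.

## 4 Sharpness of the assumptions

Some restriction on the censoring is necessary, by Tsiatis (1975). This section treats the other ingredients of Theorem 3.1(b).

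### 4.1 The cure fraction

The classical positive stable frailty example shows that $\pi<1$ is essential. Let $K$ be the Gumbel copula with parameter $\theta\geq 1$. Let $T$ and $C$ be exponential with rates $z^{1/\theta}$ and $(1-z)^{1/\theta}$, for $z\in[1/4,3/4]$. Assumptions B2, B3(iii), B4 and B5 hold. Yet $S(y|z)=e^{-y}$ and $g(y|z)=(1-z)e^{-y}$ for every $\theta$. So Theorems 3.1 and 3.2(b) both fail without a cure fraction.

### 4.2 The covariate effect

Fix any $F_C$. For small $\epsilon\ne0$, consider the polynomial survival copula and the margin

$$K(a,b)=ab\{1+\epsilon(1-a)(1-b)(3+b-4a)\},\qquad S_T=(1+S_C)/2.$$

On the line $a=(1+b)/2$ one has $\partial_bK=K/b$. By (4), this specification is equivalent to the one with the independence copula, the same $F_C$, and

$$\tilde S_T=\tfrac12(1+S_C)\{1+\tfrac\epsilon2(1-S_C)^3\}.$$

Both copulas are analytic and satisfy (L$_0$) and (P), but the cure rates are $1/2$ and $1/2+\epsilon/4$. The last requirement of B5 therefore cannot be dropped, even when $F_C$ is known.

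### 4.3 Analyticity

Without analyticity, comparisons between survival probabilities are still identified, but their levels are not.

**Proposition 4.1.** *Take $X=Z$, and assume B5 except for the analyticity of the copula.*

*a. Under B1 or B2, equivalent specifications satisfy $\tilde S_T(y|z)=\gamma\{S_T(y|z)\}$ for a strictly increasing function $\gamma$ that does not depend on $(y,z)$.*

*b. If the support of $Z$ is compact, every specification is equivalent to one with the same $F_C$, a copula free of $z$, and a different cure rate at any prescribed $z_0$. The construction preserves (L$_e$), (P) and infinite differentiability of the copula.*

## 5 Discussion and future research

Under dependent censoring, a cure model can be identified without any model for the incidence or the latency. What is needed is some structure on the censoring time, together with either an ordered copula family or a continuous covariate that leaves an analytic copula unchanged. In these settings, a logistic incidence or a Weibull latency is a restriction that the data can refute.

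This paper proves identification only. Under B4, equation (5) suggests estimating the copula and censoring parameters after replacing $S$ by a product-limit estimator. Under B5, the proof uses analytic continuation, and Proposition 4.1(b) indicates that estimation will need regularisation. Convergence rates in both settings remain to be studied, as does the case of an unspecified copula with only discrete covariates.

## Appendix: Proofs

The first lemma records what the data determine.

**Lemma A.1.** *For each $x$, equivalent specifications have the same $S$, $G_T$ and $g$, and the same set $\{y:S_T(y)<1\}$. This set is an interval $(y_0,\infty)$ with $0\le y_0<\infty$.*

*Proof.* By the conditional independence of $A$,

$$\frac{\mathrm P(Y\in dy,\Delta_T=1)}{\mathrm P(Y\ge y)}=\frac{G_T(dy)}{S(y)},\qquad \frac{\mathrm P(Y\in dy,\Delta_C=1)}{\mathrm P(Y\ge y)}=\frac{g(y)\,dy}{S(y)}.$$

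These two measures add up to $-d\log S$. So $S$ and $G_T$ are determined, and $g$ is determined almost everywhere.

If $S_T(y)=1$, then $G_T((0,y])=0$. If $S_T(y)<1$, then $G_T((0,y])\ge\mathrm P(T\le y<C)>0$, because the copula density is positive. This determines $y_0$. Finally, the version of $g$ in (4) is continuous on each of $(0,y_0]$ and $(y_0,\infty)$, so it is determined everywhere. ∎

The second lemma deals with the censoring distribution.

**Lemma A.2.** *Consider two equivalent specifications. Under B1 or B2, $\tilde F_C=F_C$. Under B3, for each $w$ there is an increasing $C^1$-diffeomorphism $\psi$ of $(0,1)$ such that $\tilde S_C(y|z,w)=\psi\{S_C(y|z,w)\}$ for all $y>0$ and all $z$.*

*Proof.* Under B1, the equality $g=\tilde g$ and (L$_e$) give $f_C/\tilde f_C\to1$, so $F_C=\tilde F_C$.

Under (P), there is $c>0$ such that, for large $y$,

$$c\,S_C(y)\le K\{1-\pi,S_C(y)\}\le S(y)\le S_C(y).$$

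The same holds for the second specification. Hence $S_C\asymp\tilde S_C$ at infinity, meaning that their ratio is bounded away from $0$ and $\infty$. This settles B2.

For B3, fix $w$ and a value $z_0$, and put $\psi(b)=\tilde S_C\{S_C^{-1}(b|z_0)|z_0\}$. This is an increasing $C^1$-diffeomorphism, because both densities are continuous and positive. Case (i) is now immediate.

In cases (ii) and (iii), normalise both specifications so that $\mu(z_0)=0$ and $\sigma(z_0)=1$, and let $F_0,\tilde F_0$ be the error distribution functions. Fix $z$, set $L(t)=\{t-\mu(z)\}/\sigma(z)$, and define $\tilde L$ likewise. It suffices to show that $L=\tilde L$. Otherwise, near either end of the real line, one of these affine maps exceeds the other by at least some $d>0$.

In case (ii), (L$_0$) gives $F_C(y|z)\sim\int_0^yg(t|z)\,dt\sim\tilde F_C(y|z)$ as $y\to0$. Using this at $z$ and then at $z_0$, we get

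$$F_0\{L(t)\}\sim\tilde F_0\{\tilde L(t)\}\sim F_0\{\tilde L(t)\},\qquad t\to-\infty.$$

By monotonicity, $F_0(t+d)/F_0(t)\to1$. Iterating gives $\log F_0(t)=o(|t|)$. This contradicts Markov's inequality, by which $F_0(t)=O(e^{\delta t})$.

In case (iii), the same comparison with $\asymp$ at $+\infty$ gives $1-F_0(t+d)\ge c'\{1-F_0(t)\}$ for some $c'>0$ and all large $t$. Hence $1-F_0(t)\ge e^{-Mt}$ for some $M$ and all large $t$. This contradicts the finiteness of all moments of $C$. ∎

**Proof of Theorem 3.1(a).** Fix $x$. By Lemma A.2, $F_C=\tilde F_C$. At any $y>y_0$, equation (5) gives $Q_\theta(S,S_C)=Q_{\tilde\theta}(S,S_C)$, so $\theta=\tilde\theta$ by B4. Since $K(\cdot,b)$ is strictly increasing, the equality $K(S_T,S_C)=K(\tilde S_T,S_C)$ gives $S_T=\tilde S_T$. Finally, $\pi=\lim_{y\to\infty}F_T(y)$ and $F_U=F_T/\pi$. ∎

**Proof of Theorem 3.1(b).** Fix $w$ and take two equivalent specifications. By Lemma A.2, $\tilde S_C=\psi(S_C)$, where $\psi$ is the identity under B1 or B2. Set $\psi(1)=1$, $m(b)=\min\{b,\psi(b)\}$ and

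$$\Gamma=\{(S(y|z),S_C(y|z)):\ S_T(y|z)<1\}.$$

By Lemma A.1, every $(s,b)\in\Gamma$ satisfies $0<s<m(b)$. Since $\tilde f_C=\psi'(S_C)f_C$, equation (5) gives

$$Q(s,b)=\psi'(b)\,\tilde Q\{s,\psi(b)\}\tag{6}$$

for all $(s,b)\in\Gamma$.

*Step 1: $\Gamma$ has an interior point.* Let $\alpha(b,z)=S_T\{S_C^{-1}(b|z)|z\}$. This function is continuous and non-decreasing in $b$. It is also continuous in $z$. Indeed, $S_C^{-1}(b|z)$ is continuous in $z$, and monotone functions converging pointwise to a continuous limit converge locally uniformly.

By B5, $\alpha(b_0,z_1)<\alpha(b_0,z_2)$ for some $b_0,z_1,z_2$. Continuity in $b$ and the intermediate value theorem in $z$ show that the points $(\alpha(b,z),b)$ cover an open rectangle in $(0,1)^2$. The image of this rectangle under $(a,b)\mapsto(K(a,b),b)$ is an open subset of $\Gamma$.

Choose $z_0$ such that the path $y\mapsto(S(y|z_0),S_C(y|z_0))$ meets the interior of $\Gamma$. With $y_0$ as in Lemma A.1 at $z_0$, put

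$$s_0(b)=S\{S_C^{-1}(b|z_0)|z_0\},\qquad b^*=S_C(y_0|z_0)\in(0,1].$$

The function $s_0$ is continuous, and $(s_0(b),b)\in\Gamma$ for $b<b^*$. For $y\le y_0$ we have $S_C=S=\tilde S_C$ at $z_0$, so

$$\psi(b)=b\qquad\text{for }b^*\le b\le1.\tag{7}$$

Call $b\in(0,1)$ *good* if (6) holds for all $s\in(0,m(b))$. By continuity, the good points form a closed subset of $(0,1)$. For fixed $b$, both sides of (6) are analytic in $s$. By the choice of $z_0$, the interval $(0,b^*)$ therefore contains a non-empty open interval of good points.

*Step 2: propagation along good intervals.* Let $J$ be an interval of good points, and let $a,\tilde a\in(0,1)$. We claim that if

$$K(a,b)=\tilde K\{\tilde a,\psi(b)\}\tag{8}$$

holds at one point of $J$, then it holds throughout $J$.

At a point where (8) holds, the common value is less than $m(b)$. Near that point and within $J$, equations (3) and (6) show that both sides of (8) solve the differential equation $\xi'=Q(\xi,b)$. Since $Q$ is continuously differentiable, they agree there. The set on which (8) holds is thus open and closed in $J$, which proves the claim.

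*Step 3: every $b\in(0,b^*)$ is good.* Let $J$ be a maximal non-empty open interval of good points in $(0,b^*)$, and suppose that it has an endpoint $b_1\in(0,b^*)$. Then $b_1$ is good. Choose $a,\tilde a\in(0,1)$ satisfying (8) at $b_1$. The analytic implicit function theorem gives an open interval $N\ni b_1$ and an analytic function $\psi_1:N\to(0,1)$ such that

$$\psi_1(b_1)=\psi(b_1),\qquad \tilde K\{\tilde a,\psi_1(b)\}=K(a,b)\quad(b\in N).$$

Step 2 applied to $J\cup\{b_1\}$, and the strict monotonicity of $\tilde K(\tilde a,\cdot)$, give $\psi_1=\psi$ on $N\cap J$.

The function $Q(s,b)-\psi_1'(b)\tilde Q\{s,\psi_1(b)\}$ is analytic on the connected open set $\{b\in N,\ 0<s<\min(b,\psi_1(b))\}$. It vanishes when $b\in N\cap J$, so it vanishes on the whole set.

Since $s_0(b_1)<m(b_1)$, we may take $s=s_0(b)$ for $b$ near $b_1$. Thus $\psi_1$ solves

$$\xi'(b)=\frac{Q\{s_0(b),b\}}{\tilde Q\{s_0(b),\xi(b)\}}$$

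on both sides of $b_1$. So does $\psi$, by (6) on $\Gamma$. Near $(b_1,\psi(b_1))$ the right-hand side is continuous, and Lipschitz in $\xi$. Hence $\psi=\psi_1$ on a neighbourhood of $b_1$. All points of this neighbourhood are then good, which contradicts the maximality of $J$.

*Step 4: $\psi$ is the identity.* Fix $b\in(0,b^*)$. For $0<s<m(b)$, define $a(s)$ and $\tilde a(s)$ by

$$K\{a(s),b\}=\tilde K\{\tilde a(s),\psi(b)\}=s.\tag{9}$$

By Steps 2 and 3, continuity and (7),

$$K\{a(s),b^*\}=\tilde K\{\tilde a(s),b^*\}.$$

Let $s\uparrow m(b)$. By (9), at least one of $a(s)$ and $\tilde a(s)$ tends to $1$. Both sides of the last display then tend to $b^*$. Since $K(\cdot,b^*)$ and $\tilde K(\cdot,b^*)$ are strictly increasing, both $a(s)$ and $\tilde a(s)$ tend to $1$. In the limit, (9) gives $b=\psi(b)$. Together with (7), this proves the claim.

*Step 5: conclusion.* By (6), $Q=\tilde Q$ on an open set, and hence on $D$ by analyticity. Every point of $(0,1)$ is therefore good. Given $(a,b)\in(0,1)^2$, choose $\tilde a$ with $\tilde K(\tilde a,b)=K(a,b)$. Step 2 gives $\tilde K(\tilde a,\cdot)=K(a,\cdot)$ on $(0,1)$, and letting the second argument tend to $1$ yields $\tilde a=a$. Thus $K=\tilde K$. The equality of the incidences and of the latencies follows as in part (a). ∎

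**Proof of Theorem 3.2(a).** We establish the following single-crossing property.

(SC) For $\theta\ne\tilde\theta$ and $u,\tilde u\in(0,1)$, the equation $h^2_\theta(u|v)=h^2_{\tilde\theta}(\tilde u|v)$ has at most one solution $v\in(0,1)$.

This is a strict form of the "more stochastically increasing" order, in which many standard families are known to be monotone (Joe, 1997). Han and Vytlacil (2017) used orders of this kind to identify bivariate probit models. We verify the strict form directly.

Property (SC) implies B4. Indeed, suppose that $Q_\theta(s,b)=Q_{\tilde\theta}(s,b)$, and choose $a,\tilde a$ with $K_\theta(a,b)=K_{\tilde\theta}(\tilde a,b)=s$. The function $K_\theta(a,\cdot)-K_{\tilde\theta}(\tilde a,\cdot)$ vanishes at $0$ and at $b$. Its derivative vanishes at $b$ and, by Rolle's theorem, at a point of $(0,b)$. As $\partial_bK(a,b)=1-h^2(1-a|1-b)$, this contradicts (SC).

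Rotations replace $h^2(u|v)$ by

$$1-h^2(1-u|v),\qquad 1-h^2(1-u|1-v)\qquad\text{or}\qquad h^2(u|1-v),\tag{10}$$

so they preserve (SC). Only the unrotated families remain. Write $h=h^2_\theta(u|v)$.

*Frank.* The quantity $\log\{h/(1-h)\}$ is affine in $v$ with slope $-\theta$, which gives (SC).

*Gaussian and Student.* Let $u^\circ,v^\circ$ be the normal or $t_\nu$ quantiles of $u,v$. Then, respectively,

$$h=\Phi\left(\frac{u^\circ-\rho v^\circ}{\sqrt{1-\rho^2}}\right),\qquad h=t_{\nu+1}\left(\sqrt{\frac{\nu+1}{\nu+(v^{\circ})^2}}\ \frac{u^\circ-\rho v^\circ}{\sqrt{1-\rho^2}}\right),\tag{11}$$

where $\Phi$ and $t_{\nu+1}$ are the normal and Student distribution functions. A crossing is an intersection of two affine functions of $v^\circ$ with distinct slopes, so there is at most one.

For the last three families put $d=-\partial_v\log h$. We show that $d$ is a non-negative function of $(v,h,\theta)$ that is strictly increasing in $\theta$. For $\theta<\tilde\theta$, the function $\log h^2_\theta(u|\cdot)-\log h^2_{\tilde\theta}(\tilde u|\cdot)$ then has a positive derivative at each of its zeros, so it has at most one zero. At independence $d=0$, and the formulas below give $d>0$ otherwise. We may therefore leave independence aside.

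*Clayton.* Here $h=(\mathcal C/v)^{\theta+1}$, so $vd=(\theta+1)\{1-h^{\theta/(\theta+1)}\}$. Both factors are positive and increase with $\theta$.

*Gumbel.* Put $\ell=-\log v$, $n=\theta-1>0$ and $q=n\log(\log\mathcal C/\log v)>0$. Differentiation gives

$$-\log h=\ell(e^{q/n}-1)+q,\qquad vd=1-e^{-q}+\frac n\ell\left(1-e^{-q-q/n}\right).$$

For fixed $(v,h)$, the first equation defines $q$ as an increasing function of $n$. The second expression increases with $q$. Its partial derivative in $n$ is $\ell^{-1}\{1-(1+q/n)e^{-q-q/n}\}$, which is positive.

*Joe.* Put $\xi=(1-u)^\theta$, $\omega=(1-v)^\theta$, $r=\xi/(\xi+\omega-\xi\omega)\in(0,1)$ and $M=1-r+r\omega$. Differentiation gives

$$\log h=H(\theta,r):=\log(1-r)-\theta^{-1}\log M,\qquad (1-v)d=(\theta-1)r.$$

Keep $v$ fixed. Since $M>1-r$,

$$-\partial_rH=\frac1{1-r}-\frac{1-\omega}{\theta M}>\frac{\theta-1}{\theta(1-r)},$$

$$\partial_\theta H=\frac{\log M}{\theta^2}-\frac{r\omega\log(1-v)}{\theta M}>\frac{\log(1-r)}{\theta^2}>-\frac r{\theta^2(1-r)}.$$

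The function $H(\theta,\cdot)$ decreases from $0$ to $-\infty$. For fixed $h$, it thus defines $r$ as a smooth function of $\theta>1$, and the two bounds give $dr/d\theta>-r/\{\theta(\theta-1)\}$. The derivative of $(\theta-1)r$ therefore exceeds $r(1-1/\theta)>0$. ∎

**Proof of Theorem 3.2(b).** Fix $x$. We first note two properties of the censoring families. With shape $k$ and scale $\lambda$, the Weibull and Gamma densities behave at zero like $k\lambda^{-k}y^{k-1}$ and $\lambda^{-k}y^{k-1}/\Gamma(k)$. For the log-normal law, $\log\{yf_C(y)\}$ is a quadratic in $\log y$. At infinity, $\log S_C(y)$ equals, respectively,

$$-(y/\lambda)^k,\qquad -\frac y\lambda+(k-1)\log y+O(1),\qquad -\frac{(\log y-\mu)^2}{2\sigma^2}-\log\log y+O(1).$$

Within each family, either $f_C/\tilde f_C\to1$ at zero or $S_C\asymp\tilde S_C$ at infinity thus forces equal parameters. By Theorems 3.1(a) and 3.2(a), two equivalent specifications coincide if both satisfy (L$_0$) or both satisfy (P).

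These properties are checked as follows, using (10), (11) and $d\ge0$.

- If $h^2(u|v)$ is non-increasing in $v$, then $\mathcal C(u,\cdot)$ is concave, so $\mathcal C(u,v)\ge uv$ and (P) holds. This covers the Clayton, Gumbel and Joe families rotated by $0$ or $180$ degrees, and the Gaussian copula with $\rho\ge0$.
- If $h^2(u|v)$ is non-decreasing in $v$, then $(1-v)h^2(u|v)\le u$, so (L$_0$) holds. This covers the rotations by $90$ and $270$ degrees, and the Gaussian copula with $\rho\le0$.
- The Frank density is bounded, so (L$_0$) holds.
- For the Student copula, $h^2(u|v)$ tends to a limit below $1$ as $v\to1$, so (P) holds.

It remains to exclude two equivalent Gaussian specifications with $\rho>0>\tilde\rho$. Let $y\to\infty$, and write $b=S_C(y)$ and $\zeta=\Phi^{-1}\{\tilde F_C(y)\}$. We use the expansion

$$\log\Phi(-t)=-\tfrac12t^2-\log t+c+O(t^{-2}),\qquad t\to\infty,\tag{12}$$

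where $c$ denotes a constant that may change from one formula to the next. Since $F_T\le\pi<1$, formulas (11) and (12), and the symmetric formula for $h^1$, give

$$h^2(F_T|F_C)=O(b^\epsilon),\qquad 1-h^1(F_C|F_T)=O(b^{1+\epsilon})$$

for any fixed $0<\epsilon<\rho^2/(1-\rho^2)$. We also have $(1-\pi)b\le S\le\tilde S_C\le e^{-\zeta^2/2}$.

As $\tilde\rho<0$, the function $1-\tilde h^1(v|u)$ decreases in $u$. Therefore

$$S=\int_{\tilde F_T}^1\{1-\tilde h^1(\tilde F_C|u)\}\,du\le1-\tilde h^1(\tilde F_C|\tilde F_T).$$

The equality $G_T=\tilde G_T$ now yields $\tilde F_T(dy)\le G_T(dy)/S=O(b^\epsilon)F_T(dy)$. Integrating gives $\tilde\pi-\tilde F_T(y)=O(b^\epsilon)$. We insert this in $g=\tilde g$ and use $(\log\Phi)'(-t)=O(t)$ to obtain

$$\log\frac{f_C(y)}{\tilde f_C(y)}=\log\Phi(-r\zeta-q)+O\big(\zeta e^{-\epsilon\zeta^2/2}\big),\tag{13}$$

where now $r=-\tilde\rho/\sqrt{1-\tilde\rho^2}>0$ and $q=\Phi^{-1}(\tilde\pi)/\sqrt{1-\tilde\rho^2}$. We show that (13) is impossible in each family.

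*Log-normal.* The left side of (13) is a polynomial in $\zeta$. By (12), the right side is a polynomial minus $\log\zeta$, up to a bounded term. This is a contradiction.

*Gamma.* Rescale time so that $\tilde f_C$ has scale $1$, and let $\kappa$ be its shape. The left side of (13) is exactly $(1-1/\lambda)y+(k-\kappa)\log y+c$. Also,

$$\log\Phi(-\zeta)=\log\tilde S_C(y)=-y+(\kappa-1)\log y+c+\frac{\kappa-1}y+O(y^{-2}).\tag{14}$$

Comparison with (12) gives, successively,

$$\frac{\zeta^2}2=y-(\kappa-1)\log y-\log\zeta+c+O(y^{-1}),$$

$$\log\zeta=\tfrac12\log(2y)-\left(\kappa-\tfrac12\right)\frac{\log y}{2y}+O(y^{-1}).$$

The right side of (13) is thus $-r^2y-rq\zeta+O(\log y)$. Since $\zeta\sim\sqrt{2y}$, we must have $q=0$ and $1/\lambda=1+r^2$. With $q=0$, the right side equals

$$-r^2y+r^2(\kappa-1)\log y+(r^2-1)\log\zeta+c+O(y^{-1}).$$

Matching the terms in $\log y$ gives $k=(1+r^2)(\kappa-\frac12)$, so $\kappa>\frac12$. Matching those in $y^{-1}\log y$ gives $(r^2-1)(\kappa-\frac12)=0$, so $r=1$.

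Equation (13) now reads $\log(f_C/\tilde f_C)=\log\tilde S_C+o(y^{-1})$. By (14), the term in $y^{-1}$ forces $\kappa=1$, and so $k=1$ and $\lambda=\frac12$. But then $f_C/\tilde f_C=2e^{-y}$ while $\tilde S_C=e^{-y}$, a contradiction.

*Weibull.* Here $\zeta^2/2\sim(y/\tilde\lambda)^{\tilde k}$, so (13) gives $(y/\lambda)^k\sim(1+r^2)(y/\tilde\lambda)^{\tilde k}$. Hence $k=\tilde k$. The time change $y\mapsto y^k$ makes both laws exponential and alters neither side of (13). This reduces the problem to the Gamma case. ∎

**Proof of Corollary 3.1.** Theorem 3.2(b) identifies the incidence, the latency, the censoring distribution and the copula at every $x$, and hence all their parameters. One-to-one links and linear independence then identify the coefficients.

Under short follow-up, the proof of Lemma A.1 gives $S=\tilde S$ and $g=\tilde g$ on $(0,y_1)$. An analytic latency distribution function is strictly increasing, so $0<F_T<1$ on $(0,\infty)$. By (4), $S$ and $g$ are then analytic on $(0,\infty)$, and both equalities extend to this half-line. So does $G_T=\tilde G_T$, because $G_T((0,y])=1-S(y)-\int_0^yg$. The proof of Theorem 3.2(b) uses equivalence only through these three equalities. ∎

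**Proof of Proposition 4.1.** (a) By Lemma A.2, $F_C=\tilde F_C$, so $Q=\tilde Q$ on $\Gamma$. Let $\alpha$ be as in Step 1 above, and let $\tilde\alpha$ be its counterpart for the second specification.

Suppose that $\alpha(b_1,z_1)=\alpha(b_2,z_2)=a<1$ with $b_1\le b_2$. For $b\in[b_1,b_2]$ we have $\alpha(b,z_2)\le a\le\alpha(b,z_1)$, so $\alpha(b,z)=a$ for some $z$. Hence $(K(a,b),b)\in\Gamma$, and $K(a,\cdot)$ solves $\xi'=\tilde Q(\xi,b)$ on $[b_1,b_2]$. The function $\tilde K\{\tilde\alpha(b_1,z_1),\cdot\}$ solves the same equation and has the same value at $b_1$. The two therefore agree at $b_2$, which gives $\tilde\alpha(b_2,z_2)=\tilde\alpha(b_1,z_1)$.

The value $a=1$ is covered by Lemma A.1. Thus $\tilde S_T=\gamma(S_T)$ for a function $\gamma$ on the range of $S_T$. By symmetry, $\gamma$ is injective. It is increasing, because a survival curve that reaches one level has passed all higher levels earlier.

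(b) As in Schwarz et al. (2013, Theorem 2.2), we perturb the copula away from the observed paths, but here the margin changes too. Let $\eta$ be a smooth function with compact support in $(0,1)$ and $\eta\{1-\pi(z_0)\}\ne0$. By Dini's theorem, $S_T(y|z)\to1$ uniformly in $z$ as $y\to0$. So there is $y_1>0$ with $\eta\{S_T(y|z)\}=0$ for all $y\le y_1$ and all $z$.

Put $b_1=\max_zS_C(y_1|z)<1$. Let $\chi$ be smooth, equal to $0$ on $[0,b_1]$ and to $1$ near $1$. For small $\epsilon\neq0$, the map $\gamma(a)=a+\epsilon\eta(a)$ is an increasing diffeomorphism of $[0,1]$. Define

$$\tilde K\{\gamma(a),b\}=K(a,b)+\epsilon\,\eta(a)\chi(b),\qquad \tilde S_T=\gamma(S_T),\qquad \tilde S_C=S_C.$$

The function $\tilde K$ has the boundary values of a copula. Its mixed derivative is positive for small $\epsilon$, because $\eta'(a)\chi'(b)$ has compact support in $(0,1)^2$.

Along every path $(S_T(y|z),S_C(y|z))$, both $\eta(a)\chi(b)$ and $\eta(a)\chi'(b)$ vanish. Hence $S$, $g$ and (L$_e$) are unchanged, and the two specifications are equivalent. Property (P) is preserved because $\chi=0$ near $0$, and smoothness is preserved by construction. The cure rate at $z_0$ becomes $\gamma\{1-\pi(z_0)\}\ne1-\pi(z_0)$. ∎
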